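# DISTORTION OF REGULAR FEASIBLE SETS: SHARP BOUNDS IN DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Near a regular point, the feasible set of a system $h(x)=0$, $x\in C$ has the same tangent cone as its linearization. We determine how far apart the two sets can be in the bi-Lipschitz sense, and how much is gained by using other models. Let $C$ be closed and convex, and let $h$ be strictly differentiable at the point. Suppose the feasible set is three-dimensional and its tangent cone contains a circular cone of slope $\kappa\ge1$. Up to an absolute factor, the worst-case distortion is $\kappa$ for the linearization, $\sqrt\kappa$ for the best convex set, and $\kappa^{1/(2m+2)}$ for the best regular, strictly differentiable system with $m$ equations. In the lower bounds $C$ is a polyhedral cone, and $h$ is quadratic in the first case and $C^1$ in the others.

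## SIGNIFICANCE AND EXPLANATION

A nonlinear feasible set is commonly studied by replacing it with a simpler one. When the constraints are written as equations in variables confined to a convex set, all the nonconvexity lies in the equations. Their number is therefore a natural measure of how simple the replacement is.

We ask how much distances must change when the points of a three-dimensional feasible set are matched with those of a replacement. The linearization can be far from the best convex choice. We also find the exact rate at which further equations improve the worst-case match.

## 1. Introduction: the distortion of a model.

Let $x_0$ solve

$$h(x)=0,\qquad x\in C, \tag{1.1}$$

where $C\subset\mathbb R^n$ is closed and convex and $h$ takes values in $\mathbb R^m$. We assume throughout that $h$ is *strictly differentiable* at $x_0$: the Lipschitz constant of $h-h'(x_0)$ on a ball about $x_0$ tends to zero with the radius. Every $C^1$ map qualifies. Write $F$ for the solution set and $LF=C\cap(x_0+\ker h'(x_0))$ for its linearization. We call $F$ a *regular feasible set*, with base point $x_0$, if $h'(x_0)T_C(x_0)=\mathbb R^m$. Its dimension is that of $LF$.

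Robinson [6] proposed regularity as a criterion for $F$ and $LF$ to be locally similar. For $C^1$ data he constructed feasible arcs and showed that both sets have the tangent cone $T=T_C(x_0)\cap\ker h'(x_0)$. Under the stronger hypothesis of nondegeneracy they are locally diffeomorphic [7]. Under regularity alone they are Lipschitz epigraphs in suitable coordinates, and hence bi-Lipschitz equivalent; compare [8] and, for finitely many inequalities, [2]. Lewis, Nicolae and Tian [4] proved that nearby points of such a set are joined by almost straight feasible paths, much as in a convex set.

These facts suggest that small pieces of $F$ might be nearly isometric to pieces of $LF$. Consider, however, the system

$$s=t^2,\qquad z\ge\kappa|y|,\quad z\ge |y|+s, \tag{1.2}$$

with $\kappa$ large. Its linearization at the origin is a wedge with a very sharp edge. In $F$ that edge is blunted everywhere except at the origin. To measure such differences we use the following definition, in which all norms are Euclidean.

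DEFINITION: For regular feasible sets $F$ and $F^*$, the *distortion* $D(F,F^*)$ is the infimum of $\operatorname{Lip}(\Psi)\operatorname{Lip}(\Psi^{-1})$ over homeomorphisms $\Psi$ between relative neighborhoods of the base points that match those points. We let $D_m(F)$ be the infimum of $D(F,F^*)$ over all regular feasible sets $F^*$ defined with at most $m$ equations, over any closed convex set in any dimension.

Thus $D_0(F)$ measures the distance from $F$ to the class of convex sets. For $\kappa\ge1$, let $\mathcal F_\kappa$ consist of the three-dimensional regular feasible sets, with any number of equations, for which $T$ contains a cone congruent to $\{(\xi,z)\in\mathbb R^2\times\mathbb R: z\ge\kappa|\xi|\}$. Every three-dimensional regular feasible set belongs to some $\mathcal F_\kappa$.

THEOREM 1.1: *There is an absolute constant $c$ such that, for all $\kappa\geq1$ and all integers $m\ge0$,*

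$$\text{(a)}\qquad \tfrac14\kappa\le\sup_{F\in\mathcal F_\kappa}D(F,LF)\le c\,\kappa,$$

$$\text{(b)}\qquad \tfrac14\kappa^{1/(2m+2)}\le\sup_{F\in\mathcal F_\kappa}D_m(F)\le c\,\kappa^{1/(2m+2)}.$$

*The lower bound in* (a) *holds for* (1.2). *That in* (b) *holds for a system of $m+1$ equations of class $C^1$ over a polyhedral cone.*

In particular, on the order of $\log\kappa$ equations are necessary and sufficient to keep the distortion below a large fixed bound. The models giving the upper bound in (b) are strictly differentiable at the base point; we do not claim that they are $C^1$.

That sharp ridges obstruct maps of small distortion is familiar from the quasiconformal theory of Gehring and Väisälä [1], and the lower bound in (a) is an elementary instance. Part (b) resembles the trade-offs between dimension and distortion for finite metric spaces [5]. We know of no earlier result of this kind for feasible sets. The difficulty is that the model is unknown, and a bi-Lipschitz map carries no direct information about its normals.

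Section 2 sets up coordinates. It also shows that three is the first dimension in which the question arises, and that the examples for (b) cannot be $C^2$. Section 3 proves the lower bounds, and Section 4 the upper bounds.

## 2. Local coordinates; inscribed balls.

Take $x_0=0$, identify $\operatorname{aff}C$ with $\mathbb R^N$, and put $K=\mathbb R^N\cap\ker h'(0)$. By [6, Proposition 1.1], regularity means that $h'(0)$ maps $\mathbb R^N$ onto $\mathbb R^m$ and that $K$ meets $\operatorname{int}C$. Hence $\dim F=\dim K=N-m$.

Let $\bar p$ denote the orthogonal projection of $p\in\mathbb R^N$ on $K$. Apply the inverse function theorem for strictly differentiable maps [3] to $x\mapsto(\bar x,h(x))$. As in [6, Section 2], this gives a parametrization $\Phi$ of $\mathbb R^N\cap h^{-1}(0)$ by a neighborhood of $0$ in $K$, with $\Phi(0)=0$ and

$$\Phi(x')-\Phi(x)=x'-x+o(1)|x'-x|\qquad(x,x'\to0). \tag{2.1}$$

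In computing distortions we may therefore replace $F$ by $S=\Phi^{-1}(C)\subset K$.

If $T=K$, then $S$ and $LF$ are neighborhoods of $0$ in $K$, and the upper bounds are trivial. Otherwise choose a unit vector $e$ interior to $T$ relative to $K$. Write points of $K$ as $(\xi,z)=\xi+ze$ with $\xi\perp e$. Then $T$ is the epigraph of a finite sublinear function $\phi_0$.

PROPOSITION 2.1: *There is $\rho>0$ such that*

$$p\cdot e\le-\rho|p|\quad\text{for }p\in N_C(y),\ y\in C\text{ near }0. \tag{2.2}$$

*Near $0$, the set $S$ is the epigraph of a Lipschitz function $\phi=\phi_0+o(|\xi|)$. There are bounded vectors $v(\xi)$ with*

$$\phi(\xi')\ge\phi(\xi)+v(\xi)\cdot(\xi'-\xi)-o(1)|\xi'-\xi|\qquad(\xi,\xi'\to0). \tag{2.3}$$

*Uniformly over unit vectors $\theta$, both $v(r\theta)\cdot\theta$ and, where it exists, $\frac{d}{dr}\phi(r\theta)$ tend to $\phi_0(\theta)$ as $r\downarrow0$.*

PROOF: Since $K$ meets $\operatorname{int}C$, some positive multiple of $e$ is interior to $C$. Convexity gives $\rho>0$ such that $y+s(e+\rho B)\subset C$ for $y\in C$ near $0$ and small $s\ge0$, where $B$ is the unit ball. This proves (2.2).

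By (2.1), $S$ has the same property in $K$ with $\rho/2$ in place of $\rho$. Also $-se\notin S$ for small $s>0$, since $0\notin\operatorname{int}C$. Hence $S$ is locally a Lipschitz epigraph. The same inclusion shows that a point $x$ of either $S$ or $LF$ enters the other set when moved by $o(|x|)$ in direction $e$. As $LF$ is convex with tangent cone $T$, we get $\phi=\phi_0+o(|\xi|)$.

The point $\Phi(\xi,\phi(\xi))$ lies on $\partial C$. By (2.2) it has a normal $p$ with $\bar p=(v(\xi),-1)$ and $|p|\le1/\rho$. The normal inequality and (2.1) yield (2.3). The last assertion follows from (2.3) by taking $\xi'=0$, $\xi'=2\xi$, and then $\xi'\to\xi$ from both sides along the ray. This completes the proof.

If $\dim F\le2$, the last assertion shows that $\phi-\phi_0$ has Lipschitz constant $o(1)$. The shear $z\mapsto z-\phi+\phi_0$ then gives $D(F,T)=1$. The same applies to $LF$, so $D(F,LF)=1$.

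If $h$ is $C^2$, we may use $\Phi'(x)^*p$ in place of $\bar p$, and the error in (2.3) becomes $O(|\xi'-\xi|^2)$. Adding a large multiple of $|\xi|^2$ makes $\phi$ convex, so $D_0(F)=1$.

We shall also use three standard consequences of invariance of domain. Homeomorphic sets $S$, $S^*$ of the above form have the same dimension. Their boundaries correspond. Finally, if $B(x,r)$ lies in the domain of a bi-Lipschitz map $\Psi$ between them, then

$$\Psi(B(x,r))\supset B\big(\Psi x,\ r/\operatorname{Lip}(\Psi^{-1})\big). \tag{2.4}$$

Indeed, the image of the open ball is open, and its boundary lies in the image of the sphere.

## 3. Lower bounds: nested wedges.

Fix $M\ge1$ and put $\lambda=\kappa^{1/M}$ and $\kappa_i=\lambda^{M-i}$. Given nonnegative $C^1$ functions $u_1,\dots,u_M$ vanishing at $0$, let $U_0=0$ and $U_i=u_1+\dots+u_i$. Consider the system

$$s_i-U_i(t)=0,\qquad z\ge\kappa|y|,\quad z\ge\kappa_i|y|+s_i\qquad(1\le i\le M). \tag{3.1}$$

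The inequalities define a polyhedral cone $C$ in the variables $(y,t,z,s)$. The derivative $h'(0)$ is the projection onto $s$, and $(0,0,|s|,s)\in C$ for every $s$. Thus the origin is regular, with a modulus independent of $\kappa$ and $M$. The linearization is the wedge $z\ge\kappa|y|$, so $F\in\mathcal F_\kappa$, and

$$S=\{(y,t,z): z\ge\kappa_i|y|+U_i(t),\ 0\le i\le M\}.$$

LEMMA 3.1: *Let $x=(y,t,z)\in S$ be near $0$, let $1\le i\le M$, and let $0<r\le(z-U_{i-1}(t))/\kappa$. Then $S$ contains a ball of radius $r$ whose center is within $4\kappa_ir$ of $x$.*

PROOF: Obtain the center by moving $y$ toward $0$ by $\min(|y|,r)$ and raising $z$ by $(\kappa_i+2)r$. A point $(y',t',z')$ of the ball satisfies

$$|y'|\le\max(|y|,r),\qquad U_j(t')\le U_j(t)+r,\qquad z'\ge z+\kappa_ir+r.$$

It remains to check that $\kappa_jr+U_j(t)\le z+\kappa_ir$. For $j\ge i$ this holds because $\kappa_j\le\kappa_i$. For $j<i$ it follows from the bound on $r$.

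THEOREM 3.2: *The system* (1.2) *has $D(F,LF)\ge\kappa/4$.*

PROOF: Here $M=1$ and $u_1=t^2$. Let $\Psi:S\to LF$ and its inverse have Lipschitz constants $L,L'$. A nonzero point on the edge of $LF$ has a preimage with $z>0$. By Lemma 3.1 and (2.4), for small $r$ the wedge contains a ball of radius $r/L'$ centered within $4Lr$ of its edge. Hence $\kappa r/L'\le4Lr$.

To defeat every model, we let the edge become sharp and blunt repeatedly, on $M$ separate scales. For $\varepsilon=\frac12,\frac14,\frac18,\dots$ put

$$\eta=\varepsilon^{M+1},\qquad\delta=\varepsilon\eta^{M+3},\qquad\ell_i=\varepsilon\delta^i,$$

$$u_i(t)=\varepsilon\ell_i\sin^2(2\pi t/\ell_i)\quad\text{for }\varepsilon\le t\le2\varepsilon. \tag{3.2}$$

Set $u_i=0$ for $t\le0$. The functions in (3.2) vanish with their derivatives at both endpoints, and $|u_i'|\le2\pi\varepsilon$. Thus each $u_i$ is $C^1$.

THEOREM 3.3: *With $M=m+1$, the system* (3.1)–(3.2) *has $D_m(F)\ge\frac14\kappa^{1/(2m+2)}$.*

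PROOF: Suppose that $\Psi$ maps $S$ locally onto a model $S^*$ with at most $m$ equations. Let $L,L'$ be the Lipschitz constants of $\Psi,\Psi^{-1}$, and assume

$$\Delta:=LL'\le\sqrt\lambda/4.$$

In particular $\lambda\ge16$. Write $S^*=\Phi^{-1}(C^*)$ as in Section 2, with $K,e,\rho$ now referring to the model. Then $C^*\subset\mathbb R^N$ with $N\le M+2$. We shall find $M+2$ independent normals to $C^*$ that are almost orthogonal to a common vector.

Throughout the proof $\varepsilon$ is small, and $o(1)$ refers to $\varepsilon\to0$. Constants implied by $O$, $\lesssim$ and $\gtrsim$ may depend on the two systems and on $\Psi$, but not on $\varepsilon$ or on the points considered.

The map $Y=\Phi\circ\Psi$ is bi-Lipschitz near $0$ and takes $\partial S$ into $\partial C^*$. By a *normal at* $x\in\partial S$ we mean a vector $p\in N_{C^*}(Y(x))$ with $p\cdot e=-1$. By (2.2), these form a nonempty compact set and satisfy $1\le|\bar p|\le|p|\le1/\rho$.

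Put $\Gamma(t)=(0,t,U_M(t))\in\partial S$, and abbreviate $Y(\Gamma(t))$ to $Y(t)$. The *intervals of level $i$* are those obtained by dividing $[\varepsilon,2\varepsilon]$ into pieces of length $\ell_i$.

*Step 1: a normal that detects blunting.* Let $a$ be the center of an interval of level $i$, where $1\le i\le M$. We claim that there are normals $w,w'$ at $\Gamma(a)$ with $|\bar w-\bar w'|\ge1$, and a constant $c_0>0$, such that

$$w\cdot(Y(x)-Y(a))\le-c_0\varepsilon\ell_i \tag{3.3}$$

whenever $x=(y,t,z)\in S$, $|x|=O(\varepsilon)$, and $z-U_{i-1}(t)\ge\varepsilon\ell_i$.

Put $\theta=3\Delta/\kappa_{i-1}$, so that $\theta<\frac12$. We first show that some convex combination of the unit vectors $\bar p/|\bar p|$, with $p$ a normal at $\Gamma(a)$, has norm at most $\theta$. Otherwise, separation gives a unit vector $v\in K$ with $p\cdot v\le-\theta|\bar p|$ for all these normals. The compact set

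$$B_K(v,\theta/2)+(\rho\theta/4)B$$

then lies in the interior of $T_{C^*}(Y(a))$. By (2.1), $S^*$ contains $\Psi\Gamma(a)+sB_K(v,\theta/2)$ for small $s>0$. By (2.4), $S$ contains a ball of radius $s\theta/(2L)$ centered within $L's$ of $\Gamma(a)$.

Now $u_i(a)=\dots=u_M(a)=0$, so $z-U_{i-1}(t)$ vanishes at $\Gamma(a)$. The constraint $z-U_{i-1}(t)\ge\kappa_{i-1}|y|$ therefore gives

$$\kappa_{i-1}s\theta/(2L)\le(1+o(1))L's,$$

contrary to the choice of $\theta$.

We thus have normals $p_j$, unit vectors $\nu_j=\bar p_j/|\bar p_j|$, and convex weights $\mu_j$ with $|\sum\mu_j\nu_j|\le\theta$. Put $\tilde w=\sum\mu_jp_j/|\bar p_j|$. Given $x$ as in the claim, apply Lemma 3.1 with $r=\varepsilon\ell_i/\kappa$, and call the center $x'$. By (2.4), $\Psi x'+(r/L')\nu_j\in S^*$. The normal inequality and (2.1) give

$$\frac{p_j}{|\bar p_j|}\cdot(Y(x)-Y(a))+\nu_j\cdot(\Psi x'-\Psi x)+\frac r{L'}\le o(r).$$

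Averaging, and using $|\Psi x'-\Psi x|\le4\kappa_iLr$, we obtain

$$\tilde w\cdot(Y(x)-Y(a))\le-\frac r{L'}\Big(1-\frac{12\Delta^2}{\lambda}-o(1)\Big)\le-\frac r{5L'}.$$

Since $0<-\tilde w\cdot e\le1$, the normal $w=\tilde w/(-\tilde w\cdot e)$ satisfies (3.3). Since $\theta<\frac12$, some $\bar p_j$ makes an angle of at least $\pi/3$ with $\bar w$. Both vectors have norm at least $1$, so we may take $w'=p_j$.

*Step 2: three normals at the finest level.* A *frame* for an interval $I$ of level $i\ge1$ is a list of $M-i+3$ normals $p_j$, taken at points within $O(\ell_i)$ of $\Gamma(I)$, such that

$$\Big|\sum_j\beta_jp_j\Big|\gtrsim\varepsilon^{M-i+1}|\beta|\quad\text{for all coefficient vectors }\beta. \tag{3.4}$$

We construct frames by downward induction on $i$.

For $i=M$, take $a,w,w'$ from Step 1 and consider

$$G(x)=(w'-w)\cdot(Y(x)-Y(a)),\qquad x\in\partial S.$$

The surface $\partial S^*$ is a Lipschitz graph over $e^\perp$, and $\bar w'-\bar w$ is a vector in $e^\perp$ of norm at least $1$. By (2.1), moving along the graph in this direction increases $G\circ\Psi^{-1}$, and moving in the opposite direction decreases it. Hence $G$ has no local extremum near $0$.

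Consider the patch of $\partial S$ over the rectangle $|y|\le\ell_M$, $|t-a|\le\ell_M/4$. The function $G$ vanishes at its center and attains both extrema on its rim. It therefore vanishes at some rim point $x$. Every rim point satisfies $z-U_{M-1}(t)\ge\varepsilon\ell_M$, so (3.3) applies there.

Let $p$ be a normal at $x$, and put $\tau=Y(x)-Y(a)$. Then $p\cdot\tau\ge0$, and hence

$$|\tau|\lesssim\ell_M,\qquad(w'-w)\cdot\tau=0,\qquad(p-w)\cdot\tau\ge c_0\varepsilon\ell_M.$$

Let $V=\alpha w+\beta(w'-w)+\gamma(p-w)$. Taking inner products with $e$ and then with $\tau$ gives $|\alpha|\le|V|$ and $|\gamma|\lesssim|V|/\varepsilon$. Since $|w'-w|\ge1$, also $|\beta|\lesssim|V|/\varepsilon$. Thus $w,w',p$ is a frame.

*Step 3: repeated frames.* Suppose that frames have been chosen at level $i+1$, where $0\le i<M$. The sum of the vectors in a frame lies in a fixed ball of $\mathbb R^N$. Cover this ball by $\Lambda=O(\eta^{-N})$ sets of diameter at most $\eta$. Color each interval of level $i+1$ by a set containing its sum.

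Let $t',t''$ lie in intervals of the same color, with frames $(p_j')$ and $(p_j'')$, and put $\tau=Y(t'')-Y(t')$. The normal inequalities give

$$p_j'\cdot\tau\le O(\ell_{i+1}),\qquad p_j''\cdot\tau\ge-O(\ell_{i+1}).$$

Since the colors agree, $\sum_jp_j'\cdot\tau\ge-O(\ell_{i+1})-\eta|\tau|$. Together with the upper bounds, this bounds each term from below. As $\ell_{i+1}=\varepsilon\eta^{M+3}\ell_i$ and $N\le M+2$, we conclude that

$$|\tau|\gtrsim\varepsilon\ell_i/\Lambda\quad\Longrightarrow\quad|p_j'\cdot\tau|\lesssim\eta|\tau|\ \text{ for all }j. \tag{3.5}$$

*Step 4: enlarging a frame.* Let $1\le i<M$, and take $a,w$ from Step 1 for an interval of level $i$. The continuous function

$$\psi(t)=-w\cdot(Y(t)-Y(a))-2c_0\varepsilon(t-a)$$

vanishes at $a$. By (3.3), $\psi(a+\ell_i/4)\ge c_0\varepsilon\ell_i/2$.

For $l=0,\dots,\Lambda$, take the first $t\ge a$ at which $\psi(t)=lc_0\varepsilon\ell_i/(2\Lambda)$. These times increase with $l$, and two of them, $t'<t''$, lie in intervals of the same color. For this pair,

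$$-w\cdot\tau\ge c_0\varepsilon\ell_i/(2\Lambda)+2c_0\varepsilon(t''-t').$$

The first term shows that (3.5) applies. The second shows that $|w\cdot\tau|\gtrsim\varepsilon|\tau|$.

For $V=\alpha w+\sum\beta_jp_j'$, the inner product with $\tau$ and the inductive bound (3.4) now give

$$\varepsilon|\alpha|\lesssim|V|+\eta|\beta|,\qquad\varepsilon^{M-i}|\beta|\lesssim|V|+|\alpha|.$$

Since $\eta=o(\varepsilon^{M-i+1})$, it follows that $\varepsilon^{M-i+1}(|\alpha|+|\beta|)\lesssim|V|$. Adjoining $w$ to $(p'_j)$ therefore gives a frame at level $i$.

*Step 5: the contradiction.* Among $\Lambda+1$ equally spaced points from $\varepsilon$ to $2\varepsilon$, two lie in intervals of level $1$ with the same color. Since $Y$ is bi-Lipschitz, the corresponding $\tau$ satisfies $|\tau|\gtrsim\varepsilon/\Lambda$. Thus (3.5) applies with $i=0$.

The frame $(p'_j)$ has $M+2$ independent vectors, so $N=M+2$. By (3.4), the square matrix with these rows has least singular value $\gtrsim\varepsilon^M$. By (3.5), that value is $O(\varepsilon^{M+1})$. This is impossible for small $\varepsilon$, and Theorem 3.3 is proved.

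## 4. Construction of models; sharpness.

We first reduce a set in $\mathcal F_\kappa$ to a sheet between two graphs, and then alter the thickness of the sheet. In this section the constants in $\lesssim$ and $\asymp$ are absolute. All estimates hold sufficiently near the origin, in a neighborhood that may depend on $F$ and $m$.

Call a family $f_t$ *slow* if it converges to a limit $f_0$ as $t\downarrow0$ and

$$|f_t-f_{t'}|\le o(1)|\log(t/t')|\qquad(t,t'\downarrow0),$$

both uniformly in any other variables. For sets we use the Hausdorff distance. Lipschitz operations preserve slowness, even when their constants depend on $F$.

LEMMA 4.1: *Let $1\le R\le\Delta$.*

(a) *Let $G_t$ be a slow family of maps on a fixed set on which $|\xi|\lesssim1$. Suppose that $|G_t|\lesssim R$ and $|\xi-\xi'|\lesssim|G_t\xi-G_t\xi'|\lesssim\Delta|\xi-\xi'|$. Then $Z(t\xi,t)=(tG_t\xi,Rt)$ satisfies*

$$|q-q'|\lesssim|Zq-Zq'|\lesssim\Delta|q-q'|. \tag{4.1}$$

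(b) *Let $E=\{(q,y):q\in\Omega,\ a(q)\le y\le b(q)\}$, where $a\le b$ have Lipschitz constants $\lesssim1$, and define $E^*$ similarly. Suppose that a bijection $Z:\Omega\to\Omega^*$ satisfies* (4.1) *and*

$$b-a\lesssim(b^*-a^*)\circ Z\lesssim\Delta(b-a).$$

*Then $Z$ lifts to a bijection $E\to E^*$ of distortion $\lesssim\Delta$.*

PROOF: For $t\le t'$, the distance from $(t\xi,t)$ to $(t'\xi',t')$ is $\asymp t|\xi-\xi'|+t'-t$. Since $t\log(t'/t)\le t'-t$, the distance between their images is $\asymp t|G_t\xi-G_t\xi'|+R(t'-t)$. This proves (a).

For (b), write $y=a(q)+\mu(b-a)(q)$ with $0\le\mu\le1$. Distances in $E$ are $\asymp|q-q'|+|\mu-\mu'|(b-a)(q)$, and similarly in $E^*$. The required map is $(q,\mu)\mapsto(Zq,\mu)$.

PROPOSITION 4.2: *Let $F\in\mathcal F_\kappa$ with $T\ne K$. Then $F$ is equivalent, with distortion $\lesssim1$, to a sheet*

$$E=\{(ts,t,y):t\ge0,\ |s|\le d,\ ta_t(s)\le y\le tb_t(s)\}.$$

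*The functions $a_t,b_t$ are slow, and their values and Lipschitz constants are $\lesssim1$. The width $W_t=b_t-a_t$ is concave, vanishes at $\pm d$, and satisfies $W_t(0)\gtrsim1/\kappa$. The number $d\lesssim1$ and the limit $W_0$ can be chosen to depend only on $T$.*

PROOF: Let $-e$ point toward the element of least norm in the convex hull of the unit normals to $T$. Then $e$ is the axis of a widest circular cone in $T$, and $T\subset\{z\ge0\}$. Hence $0\le\phi_0(\xi)\le\kappa|\xi|$. The shear $z\mapsto z+|\xi|$ has distortion less than $3$ and preserves the assertions of Proposition 2.1 about $\phi$. We may thus assume

$$|\xi|\le\phi_0(\xi)\le2\kappa|\xi|.$$

*Making the sections convex.* By Proposition 2.1, for a unit vector $\theta$ and small $t>0$ the equation $\phi(r\theta)=t$ has a unique small solution $r=r(\theta,t)$. It satisfies $\partial r/\partial t=1/\phi_0(\theta)+o(1)$ almost everywhere, and is Lipschitz in $\theta$ with a constant proportional to $t$. Thus $g_t=t/r$ is slow, with limit $\phi_0$. It is the gauge of the section $X_t=\{\xi:(t\xi,t)\in S\}$.

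Apply (2.3) to two points on the level curve $\phi=t$, and set $n_\theta=tv(\xi)/(v(\xi)\cdot\xi)$ with $\xi=r\theta$. This gives

$$n_\theta\cdot\theta=g_t(\theta),\qquad n_\theta\cdot\theta'\le g_t(\theta')+o(1)|\theta'-\theta|. \tag{4.2}$$

Let $\bar X_t$ be the convex hull of $X_t$, with gauge $\bar g_t$. These are slow, because inclusions $X_t\subset(1+\sigma)X_{t'}$ pass to convex hulls. Also $g_t-\bar g_t\to0$ uniformly.

We claim that $g_t-\bar g_t$ has Lipschitz constant $o(1)$. A maximal arc on which it is positive corresponds to a segment of $\partial\bar X_t$. On that arc $\bar g_t(\theta)=n\cdot\theta$ for a fixed vector $n$. The length of the arc is bounded away from $\pi$, since the sets $\bar X_t$ are bounded and contain a fixed disc.

For $\theta$ in the arc, write $n_\theta-n=\alpha\theta+\beta\theta^\perp$. Then $0\le\alpha=o(1)$. If the endpoints are at angles $\psi_\pm$ from $\theta$, then (4.2) gives

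$$\alpha\cos\psi_\pm\pm\beta\sin\psi_\pm\le o(1)\psi_\pm.$$

The first term is nonnegative when $\psi_\pm\le\pi/2$, and otherwise $\sin\psi_\pm$ is bounded below. Hence $\beta=o(1)$. Thus $n_\theta-n=o(1)$ throughout the arc, and (4.2) proves the claim.

The radial map from $X_t$ onto $\bar X_t$ consequently differs from the identity by a map with Lipschitz constant $o(1)$. By Lemma 4.1(a), we may replace $X_t$ by $\bar X_t$.

*Removing steep parts of the boundary.* Choose orthonormal coordinates $\xi=(s,y)$ in which a diameter of $X_0$ is parallel to the $s$-axis. With $(s',y')$ ranging over $\bar X_t$, define

$$l(y)=\min(s'+|y-y'|),\qquad\hat l(y)=\max_\pm\min(s'\pm(y-y')),$$

$$r(y)=\max(s'-|y-y'|),\qquad\hat r(y)=\min_\pm\max(s'\pm(y-y')).$$

These functions are slow and $1$-Lipschitz. Where $l>\hat l$, the number $l(y)$ is the left end of the horizontal chord at height $y$. Indeed, a minimizer with $y'\ne y$ would minimize one of the two linear functions locally, hence globally, and would give $l=\hat l$. The corresponding statement holds for $r$.

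Let $[y_-,y_+]$ be the range of $y$ on $\bar X_t$. The functions $l-\hat l$ and $\hat r-r$ are $2$-Lipschitz and vanish at $y_\pm$. The chord length is concave in $y$, and for small $t$ its maximum is at least $(y_+-y_-)/2$. Both differences are therefore at most four times the chord length. It follows that

$$(s,y)\mapsto\big(s-[\,l-\hat l-4(s-l)\,]_++[\,\hat r-r-4(r-s)\,]_+,\ y\big)$$

extends each chord by $l-\hat l$ on the left and by $\hat r-r$ on the right. These maps are slow and uniformly bi-Lipschitz, since the first component is uniformly Lipschitz and increases in $s$ at a rate between $1$ and $9$.

The image consists of $\bar X_t$ and the two caps bounded by its supporting lines of slopes $\pm1$. Equivalently, it is $\{a_t(s)\le y\le b_t(s)\}$, where

$$b_t(s)=\min_{|\sigma|\le1}\max_{\bar X_t}\big(y'+\sigma(s-s')\big),\qquad a_t(s)=\max_{|\sigma|\le1}\min_{\bar X_t}\big(y'+\sigma(s-s')\big).$$

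These functions are slow and $1$-Lipschitz. Their difference is concave, with maximum $\gtrsim1/\kappa$, and its two zeros have absolute value at most $2$. Concavity bounds its slopes at the zeros away from $0$, so the zeros are slow. An affine change of $s$, with slope tending to $1$, moves them to fixed points $\pm d$. Lemma 4.1(a) applies to both changes, which completes the proof.

We treat the two halves of the sheet separately. For $0\le s\le d$, put

$$f^\pm(s)=\min\{W_t(\pm(d-s)),\,W_t(0)\}+W_t(0)s/d.$$

These functions are slow and concave. Concavity of $W_t$ gives $W_t\le2W_t(0)$ and $W_t(\pm(d-s))\ge W_t(0)s/d$. Hence

$$f^\pm(s)\asymp W_t(\pm(d-s)),\quad f^\pm(0)=0,\quad f^\pm(d)=2W_t(0),\quad\kappa^{-1}\lesssim(f^\pm)'\lesssim1. \tag{4.3}$$

THEOREM 4.3: *Every $F\in\mathcal F_\kappa$ has $D(F,LF)\lesssim\kappa$.*

PROOF: Apply Proposition 4.2 to both sets. On either half, let $f$ and $\tilde f$ be their profiles from (4.3). After multiplying $f$ by a slow factor tending to $1$, we have $f(d)=\tilde f(d)$. Then

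$$\zeta(s)=\tfrac12\big(s+\tilde f^{-1}(f(s))\big)$$

is a slow bijection of $[0,d]$ with $\frac12\le\zeta'\lesssim\kappa$. Moreover,

$$\tfrac12f(s)\le\tilde f(\zeta(s))\le\max\{\tilde f(s),f(s)\}\lesssim\kappa f(s).$$

Join the maps on the two halves and apply Lemma 4.1 with $R=1$ and $\Delta=\kappa$.

For the other upper bound we round the slopes of each profile to $m+1$ values. A slope can be lowered by stretching the length, or raised by stretching the width. Each chosen value can thus serve a range of slopes of ratio $\Delta^2$, which accounts for the factor $2$ in the exponent.

THEOREM 4.4: *Every $F\in\mathcal F_\kappa$ has $D_m(F)\lesssim\kappa^{1/(2m+2)}$. The model can be defined over a polyhedral cone in $\mathbb R^{m+3}$.*

PROOF: Put $\Delta=\kappa^{1/(2m+2)}$, and let $f$ be either profile from (4.3).

*Rounding the slopes.* Let $f^\#(\sigma)=\max_s(f(s)-\sigma s)$. Put $s_0=0$, $s_{m+1}=d$, and

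$$s_i=\frac{f^\#(\sigma_i)-f^\#(2\sigma_i)}{\sigma_i},\qquad\sigma_i=\Delta^{-2i}\quad(1\le i\le m).$$

These numbers are slow. For $1\le i\le m$, the number $s_i$ is the mean length of $\{f'>\sigma\}$ over $\sigma\in[\sigma_i,2\sigma_i]$. Hence the $s_i$ are nondecreasing in $i$. Using (4.3) for the first and last intervals, we have

$$\Delta^{-2i-2}\lesssim f'\lesssim\Delta^{-2i}\quad\text{on }(s_i,s_{i+1}),\quad0\le i\le m.$$

Put $k_i=\Delta^{2i+1}$, and define $\zeta,P$ by $\zeta(0)=P(0)=0$ and

$$\zeta'=1+k_if',\qquad P'=\zeta'/k_i\quad\text{on }(s_i,s_{i+1}).$$

Both are slow, being fixed linear combinations of the functions $\min(s,s_i)$ and $f(\min(s,s_i))$. For an absolute constant $c_1$,

$$1\le\zeta'\lesssim\Delta,\qquad\zeta\ge\Delta f,\qquad f\le P\le c_1\Delta f.$$

Also $d\zeta/df=1/f'+k_i$ is nondecreasing, so

$$\zeta(s)/\zeta(d)\le f(s)/f(d). \tag{4.4}$$

*Matching the halves.* Put $H=2c_1\Delta W_0(0)$. On each half choose a constant $\alpha\ge0$, independent of $t$, so that $Q=P+\alpha\zeta$ satisfies $Q(d)\to H$. Then $\alpha\le c_1$, and (4.4) gives $f\le Q\lesssim\Delta f$. Multiplying both $\zeta$ and $Q$ by a slow factor tending to $1$, we arrange that $Q(d)=H$ exactly. As a function of $\zeta$, the profile $Q$ is concave and piecewise linear. Its slopes are among the positive numbers $\beta_i=\alpha+1/k_i\lesssim1$, which do not depend on $t$.

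Restoring the signs, define

$$G_t(\pm(d-s))=\pm\big(\zeta^\pm(d)-\zeta^\pm(s)\big),\qquad W_t^*\big(G_t(\pm(d-s))\big)=Q^\pm(s).$$

Then $G_t$ satisfies the hypotheses of Lemma 4.1(a) with $R=\Delta$, and

$$W_t\lesssim W_t^*\circ G_t\lesssim\Delta W_t. \tag{4.5}$$

Taking the supporting lines with the listed slopes, we can write

$$W_t^*(\sigma)=\min_{0\le i\le m,\ \pm}\big(\gamma_i^\pm(t)\mp\beta_i^\pm\sigma\big).$$

The right side is negative outside the range of $G_t$. The intercepts are slow and satisfy $H\le\gamma_i^\pm\lesssim\Delta$. The two lines with $i=m$ pass through $(0,H)$, so $\gamma_m^\pm=H$. Only $m$ intercepts on each side vary with $t$.

*Sharing the equations.* Choose $\omega>0$ so small that $W_0^*\ge H/2$ on $[-\omega,\omega]$. Let $\chi$ be a Lipschitz function equal to $0$ on $(-\infty,-\omega]$ and to $1$ on $[\omega,\infty)$. For $t>0$ put

$$u_i(x,t)=t\chi(x/t)\big(\gamma_i^+(t)-\gamma_i^+(0)\big)+t\big(1-\chi(x/t)\big)\big(\gamma_i^-(t)-\gamma_i^-(0)\big),$$

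and put $u_i=0$ for $t\le0$. Slowness shows that $u_i$ is strictly differentiable at the origin, with derivative zero.

In the variables $(x,z,y,v_0,\dots,v_{m-1})$, with the convention $v_m=0$, consider the system

$$v_i=u_i(x,z/\Delta)\qquad(0\le i<m),$$

$$0\le y\le\gamma_i^\pm(0)z/\Delta+v_i\mp\beta_i^\pm x\qquad(0\le i\le m).$$

It has $m$ equations over a polyhedral cone. It is regular because the derivative is the projection onto $v$, and the cone has interior points with $v=0$.

The inequalities with $i=m$ force $z>0$ at every nonzero feasible point. Write $z=\Delta t$ and $x=t\sigma$. After eliminating $v$, the upper bound for $y$ has Lipschitz constant $\lesssim1$ in $(x,z)$. For $|\sigma|\ge\omega$ it equals $tW_t^*(\sigma)$, since the terms from the opposite half exceed $tH$. For $|\sigma|\le\omega$ it equals $(1+o(1))tW_t^*(\sigma)$.

By (4.5) and Lemma 4.1, this sheet is equivalent to $E$ with distortion $\lesssim\Delta$. This proves Theorem 4.4 and, with Theorems 3.2, 3.3 and 4.3, completes the proof of Theorem 1.1.

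The number $\kappa$ depends on the Euclidean norm and can be reduced by rescaling the variables. One consequence of Theorem 3.3 is independent of such choices. If $\kappa>16^{m+1}$, no local $C^1$ diffeomorphism takes its set $S$ onto a model with $m$ equations. Indeed, composing with the inverse of the derivative would give distortion tending to $1$, and the class of models is invariant under invertible linear maps.

We have not determined the worst-case distortions in dimensions above three, nor whether the exponent in Theorem 4.4 can always be attained by $C^1$ models.
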